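# Second data piling for counts: perfect multi-category classification from a fixed sample in log-linear factor models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Second data piling permits asymptotically perfect classification from a fixed number $n$ of training observations as the dimension $p$ grows, provided that the covariance has finitely many strong spikes. This paper asks whether that conclusion survives when the spikes act nonlinearly, as they do for count data. We consider $K$ classes of conditionally independent Poisson counts whose bounded log-intensities have a known number $m$ of strong spikes, with unknown loadings and continuously distributed scores. The covariance can then have arbitrarily many strong spikes, and linear piling directions can be useless. We show that perfect classification is nevertheless possible when $n\ge K+m$, and that fewer observations can fail even at squared class separation of order $p$. If test data from an unseen class must also be recognized, the critical squared separation is
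$$\sqrt p\,\exp\{(\log p)^{m/(n-K+1)+o(1)}\}.$$
Without unseen classes, the critical exponent lies between $m/(n-K+2)$ and $m/(n-K+1)$. In that case the upper bound also holds for negative binomial counts with unknown dispersion, and the classes can be recovered without any labels.

**Keywords** Data piling · HDLSS · Multiclass classification · Poisson factor model · Incidental parameters

## 1 Introduction

In high-dimension, low-sample size (HDLSS) classification, the training data can be projected so that each class occupies a single point (Ahn & Marron, 2010). Chang et al. (2021) discovered that a suitable projection does the same to independent test data as $p\to\infty$ with $n$ fixed. Kim et al. (2024) established this *second data piling* (SDP) for $K$ classes. With $m$ strong spikes, $n>K+m$ labeled observations and squared mean differences of order $p$, their classifier is asymptotically perfect.

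That theory rests on the strong within-class variation being confined to an $m$-dimensional linear subspace, which a projection can remove. Many high-dimensional data sets have this structure only on a latent scale. For sequencing reads, the usual model places the factors in the logarithm of the intensity. Each class then varies along a curved surface, and when counts are small the log-intensities cannot be recovered by transforming the data. Is perfect classification from a handful of observations peculiar to linear models, and if not, what does nonlinearity cost?

We answer these questions for the log-linear count model with bounded parameters. There is no cost in sample size. The cost in signal strength is a factor that exceeds every power of $\log p$, is smaller than every power of $p$, and decreases with each additional observation.

### 1.1 Related work

**Data piling** The geometry of HDLSS data was described by Hall et al. (2005). The closest predecessors of this paper are Chang et al. (2021), Kim et al. (2024) and, for heterogeneous covariances, Kim et al. (2022). All assume a fixed number of strong spikes in the covariance of the observations. Their noise may be weakly dependent, so our model does not contain theirs. For spherical Gaussian classes and fixed $n$, the critical squared separation is of order $\sqrt p$; see Minsker et al. (2021). Zadik et al. (2022) showed that two Gaussian classes that pile exactly along an unknown direction can be clustered from one more observation than the dimension.

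**Factor models for counts** Witten (2011) studied Poisson classification with independent features. Log-linear factor models go back at least to Collins et al. (2001) and are widely used for sequencing data (Townes et al., 2019). Their asymptotic theory, such as that of Chen et al. (2021), lets both dimensions grow. With $n$ fixed, the means and loadings are incidental parameters (Neyman & Scott, 1948). Estimating their distribution is a Poisson demixing problem, for which rates are logarithmic (Hengartner, 1997). Cui and Xu (2026) give non-identifiability results for related models with an unrestricted latent distribution. We know of no earlier fixed-sample classification threshold for log-linear factor models.

**Eliminating incidental parameters** Bonhomme (2012) constructs moment conditions free of incidental parameters, and Dhaene and Weidner (2023) propose conditions that hold only approximately. Our upper bound follows the latter idea. It also uses moment matrices to locate the support of a mixing distribution (Lindsay, 1989), norming sets (Jetter et al., 1999) and classical Diophantine approximation (Cassels, 1957). Our lower bound combines moment matching, as in Wu and Yang (2016), with an inequality of the type introduced by Ingham (1936).

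### 1.2 Our contributions

We work under Assumptions 1–4 below, with $n$, $K$ and $m$ fixed and $m$ known. Let $\Delta$ be a lower bound on the distances between latent class means after the spikes are projected out.

First, we detect piling on the latent scale from factorial moments of the counts, without estimating the log-intensities (Theorem 1). This gives perfect classification for $n\ge K+m$ at $\Delta^2=p^{1/2+o(1)}$, for Poisson counts and for negative binomial counts with unknown dispersion (Theorem 2). It also recovers the classes among $K+m+1$ or more unlabeled observations (Theorem 3).

Second, we show that $K+m$ cannot be reduced (Theorem 4). We also show that, for Poisson counts, the Gaussian threshold $\sqrt p$ is not attainable with any fixed $n$ (Theorem 5). When unseen classes are allowed, the two bounds have the same exponent $m/(n-K+1)$. When they are excluded, the bounds differ by one observation, and we do not close that gap.

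Section 2 gives the model. Section 3 develops SDP for counts, Section 4 applies it to classification, and Section 5 gives the lower bounds. Proofs are collected in Appendix A.

## 2 Preliminaries

### 2.1 Data models

We observe $N$ count vectors $X_i=(X_{1i},\dots,X_{pi})^\top$. In classification $N=n+1$, and $Y=X_N$ is the test observation. Observation $i$ has class $k_i$, an unobserved score $z_i\in\mathbb R^m$ with $m\ge1$, and latent vector
$$\theta_i=\mu_{k_i}+Uz_i\in\mathbb R^p .$$
The vectors $\mu_k$ and the $p\times m$ matrix $U$ are unknown and nonrandom. Write $\Theta=(\theta_{ji})=[\theta_1,\dots,\theta_N]$ and $Z=[z_1,\dots,z_N]$. Let $P_U^\perp$ be the projection onto the orthogonal complement of the columns of $U$. Fix $B\ge1$ and $0<\lambda_0<B^2/(3m)$.

**Assumption 1** (Counts) Given $Z$, the $X_{ji}$ are independent and one of the following holds.

- **(P)** $X_{ji}$ is Poisson with mean $e^{\theta_{ji}}$.
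- **(NB)** $X_{ji}$ is Poisson with random mean $g_{ji}e^{\theta_{ji}}$, where the $g_{ji}$ are independent gamma variables with scale one and unknown shape $\varsigma\in[1/B,B]$.

**Assumption 2** (Strong spikes) The rows of $U$ have Euclidean norm at most $B$, and $U^\top U\succeq\lambda_0pI_m$.

**Assumption 3** (Separation) For all distinct classes $k,l$ that occur, $\|\mu_k\|_\infty\le B$ and $\|P_U^\perp(\mu_k-\mu_l)\|\ge\Delta$. The bound on $\mu_k$ also applies when only one class occurs.

**Assumption 4** (Scores) The $z_i$ are independent, with a common bounded density supported in the unit ball.

Assumptions 2 and 3 are latent-scale versions of those in Kim et al. (2024), where $\Delta^2\asymp p$. The shape $\varsigma$ plays the role of their unknown noise level. Our procedures use $m$, $B$ and the choice between (P) and (NB).

Limits are taken as $p\to\infty$, with $N,m,B,\lambda_0$ and the score density fixed. They are uniform over the means, loadings and shape. Positive constants $c,C$ may depend on the fixed quantities and may change from line to line.

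### 2.2 Second data piling on the latent scale

Linear SDP directions can carry no information about the class.

**Proposition 1** *Suppose that Assumptions 1–4 hold and that the rows of $U$ belong to a fixed finite set of nonzero vectors. Let $w$ be a unit vector computed from the training data, and let $Y,Y^*$ be independent test observations from one class. If $p^{-1/2}w^\top(Y-Y^*)\to0$ in probability, then $p^{-1/2}w^\top Y\to0$ in probability.*

In this setting, a direction that piles every class sends them all to the same point. The reason is that each distinct loading $v$ contributes its own mode of variation $e^{v^\top z}$, however small $m$ is.

On the latent scale the classes do pile, since $P_U^\perp\theta_i$ depends only on $k_i$. We express this without reference to $U$. Call a partition $\mathcal C$ of $\{1,\dots,N\}$ *pure* if no block contains two different classes. For an $m\times N$ matrix $\tilde Z$, let $\mathcal V(\mathcal C,\tilde Z)\subset\mathbb R^N$ be spanned by the block indicators and the rows of $\tilde Z$. If $\mathcal C$ is pure, every row of $\Theta$ lies in $\mathcal V(\mathcal C,Z)$. The next lemma is a quantitative converse.

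**Lemma 1** *Suppose that Assumptions 2–4 hold, and that $\mathcal C$ has fewer than $N-m$ blocks and is not pure. For every $\epsilon>0$ there is $c>0$ such that the following holds with probability at least $1-\epsilon$. For every $\tilde Z$, some $a\perp\mathcal V(\mathcal C,\tilde Z)$ with $\|a\|_1=1$ satisfies $\|\Theta a\|\ge c\Delta$.*

If we observed $\Theta$ plus standard Gaussian noise, we could estimate $\Theta^\top\Theta$ with error $O_P(\sqrt p)$. Lemma 1 would then identify the pure partitions whenever $\Delta^2/\sqrt p\to\infty$. For counts we need a substitute for this estimate.

## 3 Second data piling for count data

Let $G$ be the empirical distribution of the $p$ rows of $\Theta$. It is supported in $[-2B,2B]^N$. For a distribution $H$ on $\mathbb R^N$ and a vector $x$ of nonnegative integers, put
$$F_H(x)=\int e^{\vartheta^\top x}\,dH(\vartheta),\qquad \hat Q(x)=\frac1p\sum_{j=1}^p\prod_{i=1}^N(X_{ji})_{x_i},$$
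where $(X)_r=X(X-1)\cdots(X-r+1)$. Then
$$\mathbb E\{\hat Q(x)\mid Z\}=\kappa_\varsigma(x)F_G(x),\tag{1}$$
with $\kappa_\varsigma\equiv1$ under (P) and $\kappa_\varsigma(x)=\prod_i\Gamma(\varsigma+x_i)/\Gamma(\varsigma)$ under (NB).

Fix a tuning exponent $\gamma\in(0,1)$ and set
$$d=\lceil\log p\rceil,\quad M=\lceil(\log p)^\gamma\rceil,\quad R=M/\log M,\quad \eta=p^{-1/2}e^{M\log^2M}.\tag{2}$$
Write $|f|_M=\max\{|f(x)|:x\in\{0,\dots,10M\}^N\}$.

### 3.1 Moments determine latent piling

Let $\mathbb L(\mathcal C)$ be the lattice of integer vectors whose entries sum to zero on each block of $\mathcal C$.

**Definition 1** An $m\times N$ matrix $\tilde Z$ with columns in the unit ball is *regular* for $\mathcal C$ if every $w\in\mathbb R^m$ with $\|w\|\le2R$ is within $R/(100d)$ of some $\tilde Zb$ with $b\in\mathbb L(\mathcal C)$ and $\|b\|_\infty\le M$.

With $K$ blocks there are about $M^{N-K}$ points $\tilde Zb$, and they must meet about $d^m$ cells. This suggests the condition $\gamma>m/(N-K)$, which is indeed sufficient.

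**Lemma 2** *Suppose that Assumption 4 holds, that $\mathcal C$ has at most $K<N-m$ blocks, and that $m/(N-K)<\gamma<1$. Then $Z$ is regular for $\mathcal C$ with probability tending to one.*

For regular scores we construct polynomials in the intensities that are almost zero on $\mathcal V(\mathcal C,\tilde Z)$, but cannot all be small away from it. The integrals of their squares are combinations of moments. This yields the main estimate of the paper.

**Lemma 3** *Let $p$ be large, let $\tilde Z$ be regular for $\mathcal C$, and let $\tilde G$ be a distribution on $\mathcal V(\mathcal C,\tilde Z)\cap[-2B,2B]^N$. Let $H$ be any distribution on $\mathbb R^N$ with $|F_H-F_{\tilde G}|_M\le\zeta$. Then for all $\tau>0$ and all $a\perp\mathcal V(\mathcal C,\tilde Z)$ with $\|a\|_1=1$,*
$$H\{\vartheta:\|\vartheta\|_\infty\le5B,\ |a^\top\vartheta|\ge\tau\}\le\tau^{-2}e^{CM}(\zeta+p^{-1}).\tag{3}$$

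The bound is linear in the moment error, with a factor $e^{CM}=p^{o(1)}$. Thus the distance of a mixing distribution from a regular subspace is determined far more stably than the distribution itself.

### 3.2 Detection of second data piling

Define
$$D(\mathcal C)=\inf|\hat Q-\kappa_{\tilde\varsigma}F_{\tilde G}|_M .$$
The infimum is over $\tilde Z$ regular for $\mathcal C$, distributions $\tilde G$ on $\mathcal V(\mathcal C,\tilde Z)\cap[-2B,2B]^N$, and $\tilde\varsigma\in[1/B,B]$. It is the distance from $\hat Q$ to a nonrandom set, and is infinite if that set is empty.

**Definition 2** (Second data piling for counts) The data *pile on* $\mathcal C$ if $D(\mathcal C)\le\eta$.

Our signal condition is
$$\Delta^2\ge\sqrt p\,\exp\{(\log p)^{\gamma'}\}\quad\text{for some fixed }\gamma'>\gamma.\tag{4}$$

**Theorem 1** *Suppose that Assumptions 1–4 hold, that $K<N-m$, and that $m/(N-K)<\gamma<1$. Let $\mathcal C$ have at most $K$ blocks. Under (NB), suppose also that at most $K$ classes occur.*

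(i) *If $\mathcal C$ is pure, the data pile on $\mathcal C$ with probability tending to one.*

(ii) *If $\mathcal C$ is not pure and (4) holds, the data pile on $\mathcal C$ with probability tending to zero.*

## 4 Perfect classification by second data piling

From now on $K\ge2$. The $n$ training observations come from classes $1,\dots,K$, each of which is represented. The test observation $Y$ comes from one of these classes or from an unseen class, labeled $0$.

Let $\mathcal C_k$ be the partition that groups the training data by class and puts $Y$ with class $k$. Define $\phi(Y)=k$ if $\mathcal C_k$ is the only one of $\mathcal C_1,\dots,\mathcal C_K$ on which the data pile. Otherwise define $\phi(Y)=0$.

**Theorem 2** *Suppose that Assumptions 1–4 and (4) hold, with $n\ge K+m$ and $m/(n-K+1)<\gamma<1$.*

(i) *Under (P), $\mathbb P\{\phi(Y)\ne k_N\}\to0$ for every $k_N\in\{0,1,\dots,K\}$.*

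(ii) *Under (NB), the same holds for $k_N\in\{1,\dots,K\}$. It also holds for $k_N=0$ if $n>K+m$ and $\gamma>m/(n-K)$.*

In particular, $K+m$ training observations suffice whenever $\Delta^2\ge p^{1/2+\epsilon}$ for some $\epsilon>0$ and $Y$ comes from a training class.

The statistic $D(\mathcal C)$ does not use labels, so it can also find the classes. Let $\hat{\mathcal C}$ have the fewest blocks among the partitions with at most $K$ blocks on which the data pile.

**Theorem 3** *Suppose that Assumptions 1–4 and (4) hold for $N\ge K+m+1$ unlabeled observations, with $m/(N-K)<\gamma<1$. If at most $K$ classes occur, then $\hat{\mathcal C}$ is the partition into classes with probability tending to one. Under (P), if more than $K$ classes occur, then with probability tending to one the data pile on no partition with at most $K$ blocks.*

When $Y$ comes from a training class, labels are therefore needed only to name the piles. They may be corrupted arbitrarily, provided that the correct label remains strictly the most frequent within each class.

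## 5 Lower bounds

Let $\mathcal R_p(\Delta)$ be the infimum, over all classifiers, of the largest error probability over $k_N\in\{0,\dots,K\}$ and all parameters satisfying Assumptions 1–4. Define $\mathcal R_p^\circ(\Delta)\le\mathcal R_p(\Delta)$ in the same way with $k_N\in\{1,\dots,K\}$.

**Theorem 4** *Under either (P) or (NB), if $K\le n<K+m$, there is $\delta_0>0$ such that $\liminf\mathcal R_p^\circ(\delta_0\sqrt p)>0$.*

**Theorem 5** *Under (P), let $n\ge K+m$ and $\Delta^2\le\sqrt p\exp\{(\log p)^{\gamma_0}\}$ with $\gamma_0>0$ fixed.*

(i) *If $\gamma_0<m/(n-K+1)$, then $\liminf\mathcal R_p(\Delta)\ge1/2$.*

(ii) *If $\gamma_0<m/(n-K+2)$, then $\liminf\mathcal R_p^\circ(\Delta)\ge1/2$.*

Both theorems remain true if the classifier is given the scores. Theorems 2(i) and 5(i) together give the threshold stated in the abstract. For Poisson counts with $n\ge K+m$ and $\Delta^2=\sqrt p\exp\{(\log p)^\alpha\}$, the risk $\mathcal R_p(\Delta)$ tends to zero if $\alpha>m/(n-K+1)$. It is at least $1/2-o(1)$ if $\alpha<m/(n-K+1)$.

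## 6 Conclusion

Perfect classification from a fixed sample does not require a linear piling subspace, finitely many covariance spikes, or a squared separation of order $p$. In the bounded log-linear model, piling of the latent vectors can be detected from the counts as soon as $n\ge K+m$. The signal needed beyond $\sqrt p$ is governed by how densely integer combinations of the scores fill $\mathbb R^m$.

The exact exponent without unseen classes remains open, as do class-specific dispersion and other link functions. Our rule involves a nonconvex search and moments of high order. It establishes what is statistically possible, and we make no claim about its performance at moderate $p$.

## Appendix A Technical details and proofs

### A.1 Polynomial inequalities

We use the Taylor bound
$$\Big|e^z-\sum_{r\le J}z^r/r!\Big|\le(e|z|/J)^J\qquad(z\in\mathbb C,\ |z|\le J/2).\tag{A1}$$
We also use the classical inequalities of Chebyshev and Bernstein. If a real polynomial $f$ of degree at most $J$ satisfies $|f|\le1$ on $[-1,1]$, then

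- $|f(t)|\le(2|t|)^J$ for real $|t|\ge1$;
- $|f(z)|\le(2|z|+1)^J$ for complex $z$;
- $|f'(t)|\le J/\sqrt{1-t^2}$ for $|t|<1$.

The next lemma is a local form of Beurling's sampling argument.

**Lemma 4** *Suppose that every point of the ball of radius $R$ about $w$ is within $R/(100d)$ of a finite set $\Lambda\subset\mathbb R^m$. Then there are real weights with $\sum_{\lambda\in\Lambda}|s_\lambda|\le2$ such that $\sum_\lambda s_\lambda f(\lambda)=f(w)$ for all polynomials $f$ of degree at most $d$.*

*Proof* Take $w=0$ and $R=1$. For $f\ne0$ let $g(v)=f(v)(1-\|v\|^2)^{10d}$, and let $A$ be the maximum of $|g|$ on the unit ball. On $\|v\|\le1/4$ we have $|f|\le(16/15)^{10d}A$. Chebyshev's inequality along lines through the origin then gives $|f|\le8^d(16/15)^{10d}A$ on the unit ball. Hence, for $1/2\le\|v\|\le1$,
$$|g(v)|\le\{8(4/5)^{10}\}^dA<A.$$
So the maximum is attained at some $v^*$ with $\|v^*\|<1/2$.

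Choose $\lambda\in\Lambda$ within $1/(100d)$ of $v^*$. Apply Bernstein's derivative inequality on the segment of half-length $1/2$ centered at $v^*$ and passing through $\lambda$. Since $g$ has degree at most $21d$, its derivative between $v^*$ and $\lambda$ is at most $50dA$ in absolute value. Thus $|f(\lambda)|\ge|g(\lambda)|\ge A/2\ge|f(0)|/2$.

We have shown that $|f(0)|\le2\max_\Lambda|f|$ for all $f$. The Hahn–Banach theorem gives the weights. □

### A.2 Proofs for Section 2

**Proof of Proposition 1** Given $w$ and the score $z$ of $Y$, the variable $p^{-1/2}w^\top Y$ has variance $O(1/p)$ and mean $\sum_vA_ve^{v^\top z}$. Here $v$ runs over the possible loadings, and the $A_v$ are bounded and independent of the test scores. Any subsequential limit in law $(A_v^*)$ satisfies $\sum_vA^*_v(e^{v^\top z}-e^{v^\top z^*})=0$ almost surely, with $z,z^*$ independent scores. The functions $1$ and $e^{v^\top z}$ are linearly independent on every set of positive measure, so $A^*=0$. □

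**Proof of Lemma 1** Choose $m+1$ linearly independent vectors $e_i-e_{i'}$ with $i,i'$ in a common block, the first of which joins two different classes. Let $W$ have these columns. Then
$$\Theta W=U(ZW+A)+\Xi,\qquad \Xi=P_U^\perp\Theta W,$$
where $A$ and $\Xi$ are nonrandom. Assumptions 2 and 3 give $\|A\|\le C$, and the first column $\Xi_1$ has norm at least $\Delta$.

The vector $\Xi^\top\Xi_1/\|\Xi_1\|$ has norm at least $\Delta$. If $g$ is its unit multiple, then $\|\Xi y\|\ge\Delta|g^\top y|$ for all $y$. Since $\Delta^2\le4B^2p$,
$$\|\Theta Wy\|^2\ge\lambda_0p\|(ZW+A)y\|^2+\Delta^2(g^\top y)^2\ge c\Delta^2\|Sy\|^2,$$
where $S$ is the square matrix obtained by appending the row $g^\top$ to $ZW+A$.

Let the columns of $O$ be an orthonormal basis of $g^\perp$. Then $|\det S|=|\det\{(ZW+A)O\}|$. The matrix $(ZW+A)O$ is bounded and has a bounded density, uniformly in $A$ and $O$. Singular matrices form a null set, and $\|S\|\le C$. So for small enough $c$, the least singular value of $S$ exceeds $c$ with probability at least $1-\epsilon$.

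Given $\tilde Z$, choose $y\ne0$ with $\tilde ZWy=0$ and take $a=Wy/\|Wy\|_1$. □

### A.3 Proofs for Sections 3 and 4

**Proof of Lemma 2** The lattice $\mathbb L(\mathcal C)$ has a basis of $m+s$ within-block differences, where $m+s\ge N-K$. Their images under $Z$ have a joint density. Write these images as $V[I_m,A]$, where $V$ is almost surely invertible and the $m\times s$ matrix $A$ has a density. Since $\gamma(1+s/m)>1$, we can fix $0<\rho<\rho_1<\rho_2<s/m$ with $\gamma(1+\rho)>1$.

For nonzero $y\in\mathbb Z^m$, the matrices $A$ in a bounded set with $\operatorname{dist}(A^\top y,\mathbb Z^s)<\|y\|^{-1/\rho_2}$ have measure $O(\|y\|^{-s/\rho_2})$. This is summable. By the Borel–Cantelli lemma, almost surely there is $c_A>0$ with
$$\operatorname{dist}(A^\top y,\mathbb Z^s)\ge c_A\|y\|^{-1/\rho_2}\quad\text{for all nonzero }y\in\mathbb Z^m.\tag{A2}$$

Let $h=R^{-\rho}$. Let $\varphi$ and $\psi$ be smooth probability densities supported in the unit balls of $\mathbb R^s$ and $\mathbb R^m$. For $v\in\mathbb R^m$, Poisson summation gives
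$$\frac1{R^sh^m}\sum_{b_1\in\mathbb Z^m,\,b_2\in\mathbb Z^s}\varphi\Big(\frac{b_2}R\Big)\psi\Big(\frac{b_1+Ab_2-v}h\Big)=\sum_{y\in\mathbb Z^m,\,y'\in\mathbb Z^s}\hat\psi(hy)\,\hat\varphi\{R(y'-A^\top y)\}\,e^{-2\pi\mathrm iy^\top v}.$$
The term $(y,y')=(0,0)$ equals one. Terms with $\|y\|>R^{\rho_1}$ total $o(1)$, by the rapid decay of $\hat\psi$. In every other term the argument of $\hat\varphi$ has norm at least $\min(1,c_A)R^{1-\rho_1/\rho_2}$, by (A2), so these also total $o(1)$. Both estimates are uniform in $v$.

For large $p$, every $v$ is therefore within $h$ of some $b_1+Ab_2$ with $\|b_2\|\le R$. Take $v=V^{-1}w$ with $\|w\|\le2R$. Then $\|b_1\|=O(R)=o(M)$, so the corresponding $b\in\mathbb L(\mathcal C)$ has $\|b\|_\infty\le M$. Also $\|Zb-w\|=O(R^{-\rho})=o(R/d)$, because $R=d^{\gamma+o(1)}$. Hence $Z$ is almost surely regular for all large $p$. □

**Proof of Lemma 3** Let $L=[l_1,\dots,l_N]$ have as its rows the block indicators and the rows of $\tilde Z$. Let $\Omega$ be the set of $\omega=(t,w)$, where $t$ is an integer vector indexed by the blocks, $w\in\mathbb R^m$, $\|t\|_1\le N$ and $\|w\|\le N$. Put $x^0=(2M,\dots,2M)^\top$.

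*Step 1: functions that nearly vanish on the subspace.* Given $\omega=(t,w)\in\Omega$, choose an integer vector $b^t$ with block sums $t$ and $\|b^t\|_1\le N$. Then $\|w-\tilde Zb^t\|\le2N\le R$. By regularity, Lemma 4 applies at $w-\tilde Zb^t$. It gives weights $s^\omega_x$ on vectors $x=x^0+b^t+b\in\{0,\dots,4M\}^N$, with $b\in\mathbb L(\mathcal C)$, such that $\|s^\omega\|_1\le2$ and
$$\sum_xs_x^\omega f(Lx)=f(Lx^0+\omega)\quad\text{whenever }\deg f\le d.\tag{A3}$$
For $\omega=0$ take the unit mass at $x^0$. When $\omega$ and $\omega+l_i$ both lie in $\Omega$, define
$$E_\omega(\vartheta)=\sum_xs_x^\omega e^{\vartheta^\top x},\qquad \Psi_{i,\omega}(\vartheta)=e^{\vartheta_i}E_\omega(\vartheta)-E_{\omega+l_i}(\vartheta).$$

Each such $\Psi$ has the form $\sum_xc_xe^{\vartheta^\top x}$ with $x\in\{0,\dots,5M\}^N$ and $\|c\|_1\le4$. By (A3), $\sum_xc_xf(Lx)=0$ whenever $\deg f\le d$. For $\vartheta$ in the support of $\tilde G$, the quantity $\vartheta^\top x$ is a linear function of $Lx$. So (A1) gives $|\Psi(\vartheta)|\le4(CM/d)^d\le1/p$ there. Expanding $\Psi^2$ and comparing moments, we obtain
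$$\int\Psi^2\,dH\le16\zeta+p^{-2}.\tag{A4}$$

*Step 2: a lattice walk in the direction $a$.* We may assume $\tau\le5B$, since otherwise the set in (3) is empty. As $\sigma$ increases from zero, follow the integer vector with coordinates $\operatorname{sign}(a_i)\lfloor\sigma|a_i|\rfloor$, making simultaneous jumps one at a time. This gives $b_0=0,b_1,\dots$, with increments of the form $\pm e_i$, such that
$$b_r=\sigma_ra+f_r,\qquad \sigma_r\ge\|b_r\|_1=r,\qquad \|f_r\|_\infty\le1.$$
Since $La=0$, the point $\omega_r=Lb_r=Lf_r$ stays in $\Omega$.

Let $\|\vartheta\|_\infty\le5B$ and $a^\top\vartheta\ge\tau$. Then $\vartheta^\top b_r\ge r\tau-5BN$. Put $y_r=e^{-\vartheta^\top b_r}E_{\omega_r}(\vartheta)$. According as $b_{r+1}-b_r$ equals $e_i$ or $-e_i$,
$$y_r-y_{r+1}=e^{-\vartheta^\top b_{r+1}}\Psi_{i,\omega_r}(\vartheta)\quad\text{or}\quad y_{r+1}-y_r=e^{-\vartheta^\top b_r}\Psi_{i,\omega_{r+1}}(\vartheta).$$
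Thus $|y_{r+1}-y_r|\le e^{5BN}|\Psi_r(\vartheta)|$, where $\Psi_r$ is a function from Step 1 whose choice does not depend on $\vartheta$.

We have $y_0\ge e^{-10BNM}$ and $|y_r|\le2e^{-r\tau+5BN+20BNM}$. For $S=\lceil40BNM/\tau\rceil$ it follows that $|y_S|\le y_0/2$. Telescoping and the Cauchy–Schwarz inequality give
$$\sum_{r<S}\Psi_r(\vartheta)^2\ge e^{-CM}/S.$$
By (A4), the set of such $\vartheta$ has $H$-measure at most $e^{CM}S^2(16\zeta+p^{-2})$. Since $S\le CM/\tau$, repeating the argument for $-a$ proves (3). □

**Proof of Theorem 1** The counts have a uniformly bounded exponential moment given $Z$. So each product in $\hat Q(x)$ has conditional second moment at most $e^{CM\log M}$ for $x\in\{0,\dots,10M\}^N$. By (1), Chebyshev's inequality and a union bound,
$$|\hat Q-\kappa_\varsigma F_G|_M\le\eta\tag{A5}$$
with probability tending to one.

If $\mathcal C$ is pure, $G$ is supported on $\mathcal V(\mathcal C,Z)$. Lemma 2 and (A5) prove (i).

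For (ii), suppose that (A5) holds and $D(\mathcal C)\le\eta$. Then some admissible $(\tilde Z,\tilde G,\tilde\varsigma)$ satisfies
$$|\kappa_\varsigma F_G-\kappa_{\tilde\varsigma}F_{\tilde G}|_M\le3\eta.\tag{A6}$$
We claim that, outside an event of vanishing probability,
$$|F_G-F_{\tilde G}|_M\le e^{CM\log M}\eta.\tag{A7}$$
Under (P) this is immediate.

Under (NB), Lemma 2 lets us assume that $Z$ is regular for the partition into classes. Both $G$ and $\tilde G$ then lie on proper subspaces to which Lemma 3 applies. The case $\varsigma=\tilde\varsigma$ is immediate, because $\kappa\ge B^{-N}$. By symmetry, assume $\varsigma<\tilde\varsigma$.

Let $\xi_1,\dots,\xi_N$ be independent $\operatorname{Beta}(\varsigma,\tilde\varsigma-\varsigma)$ variables, independent of $\vartheta\sim G$. Let $H$ be the law of $\vartheta^*=\vartheta+(\log\xi_i)_i$. Then $F_H=F_G\kappa_\varsigma/\kappa_{\tilde\varsigma}$, so (A6) gives $|F_H-F_{\tilde G}|_M\le C\eta$.

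Choose $a\perp\mathcal V(\mathcal C,\tilde Z)$ with $\|a\|_1=1$, and an index $i$ with $|a_i|\ge1/N$. With probability at least $c$, we have $\log\xi_{i'}\ge-3$ for all $i'\ne i$. The density of $\log\xi_i$ is at least $c(\tilde\varsigma-\varsigma)$ on $[-3,-1]$. Given the other variables, the values of $\log\xi_i$ for which $|a^\top\vartheta^*|<1/(2N)$ form an interval of length at most one. Hence the left side of (3), with $\tau=1/(2N)$, is at least $c(\tilde\varsigma-\varsigma)$.

Lemma 3 now gives $\tilde\varsigma-\varsigma\le e^{CM}\eta$. Since $|\partial_\varsigma\kappa_\varsigma|_M\le e^{CM\log M}$ and $|F_G|_M,|F_{\tilde G}|_M\le e^{CM}$, the claim (A7) follows from (A6).

Finally, apply Lemma 3 with $H=G$. Multiply (3) by $2\tau$ and integrate over $1/p\le\tau\le2B$. Smaller values of $\tau$ contribute at most $p^{-2}$. For every $a\perp\mathcal V(\mathcal C,\tilde Z)$ with $\|a\|_1=1$, we obtain
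$$\|\Theta a\|^2=p\int(a^\top\vartheta)^2\,dG\le p\,e^{CM\log M}\eta\le\sqrt p\,e^{2M\log^2M}=o(\Delta^2),$$
where the last step uses (4). By Lemma 1, this event has probability tending to zero. □

**Proof of Theorem 2** The partition $\mathcal C_k$ is pure exactly when $k=k_N$. Apply Theorem 1 to each $\mathcal C_k$, with $N=n+1$. Under (NB) with $k_N=0$, apply it with $K+1$ in place of $K$. □

**Proof of Theorem 3** There are finitely many partitions. By Theorem 1, with probability tending to one, the data pile on a partition with at most $K$ blocks exactly when it is pure. The partition into classes is the unique pure partition with the fewest blocks. □

### A.4 Proof of Theorem 4

Let the rows of the $p\times(m+1)$ matrix $[\xi,\sqrt{2m}\,B^{-1}U_0]$ cycle through all sign vectors. Draw a standard normal vector $a=(a_1,\dots,a_K,a_*^\top)^\top\in\mathbb R^{K+m}$, independent of $Z$. Set
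$$\mu_k=\sigma a_k\xi,\qquad U=U_0+\sigma\xi a_*^\top .$$

For $k=1,2$, let $L_k$ have as its rows the indicators of $\mathcal C_k$ and the rows of $Z$. When $k_N=k$, we have $\Theta=U_0Z+\sigma\xi a^\top L_k$. Since $N\le K+m$, each $L_k$ has rank $N$ almost surely. Given $Z$, the vectors $L_1^\top a$ and $L_2^\top a$ thus have everywhere positive densities. Even a classifier that observes $Z$ and $L_{k_N}^\top a$ has average error at least some $c_0>0$, which does not depend on $p$ or $\sigma$.

We have $U^\top U/p\to B^2I_m/(2m)+\sigma^2a_*a_*^\top$ and
$$p^{-1}\|P_U^\perp(\mu_k-\mu_l)\|^2\to\frac{\sigma^2(a_k-a_l)^2}{1+2m\sigma^2\|a_*\|^2/B^2}.$$
Choose $\sigma$ small, and then $\delta_0$ small. For large $p$, Assumptions 2 and 3 hold with $\Delta=\delta_0\sqrt p$ outside an event of prior probability $c_0/2$. The minimax error is therefore at least $c_0/2$. □

### A.5 Proof of Theorem 5

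We make two classes nearly equal and let $Y$ belong to one of them. They are classes $0$ and $1$ in (i), and classes $1$ and $2$ in (ii). Merging them gives a partition $\mathcal C^0$ that does not depend on which of the two contains $Y$. It has $K_0=K$ blocks in (i) and $K_0=K-1$ blocks in (ii).

Put $\nu=N-K_0>m$, so that $\gamma_0<m/\nu$. Choose $\gamma_1>\gamma_0$ and $\gamma_2$ with $\gamma_1\nu/m<\gamma_2<1$. In this subsection only, set
$$M=\lceil(\log p)^{\gamma_1}\rceil,\qquad T=\lceil(\log p)^{\gamma_2}\rceil.$$
Then $M^{\nu/m+o(1)}=o(T)$ and $C^T=p^{o(1)}$. Since the risk is nonincreasing in $\Delta$, we may take $\Delta^2=\sqrt p\exp\{(\log p)^{\gamma_0}\}$. Put $\delta=\Delta/\sqrt p$.

Let $\mathcal G$ be the following nonrandom product grid of points $\beta=(\mu,u)\in\mathbb R^{K_0}\times\mathbb R^m$.

- Each $e^{\mu_k}$ takes $T+1$ equally spaced values spanning $[e^{-B/2},e^{B/2}]$.
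- Each coordinate of $u$ takes $\lceil e^T\rceil$ equally spaced values spanning $[-B_0,B_0]$, where $B_0=B/\sqrt m$.

Thus $|\mathcal G|\le C^T$. Let $L=[l_1,\dots,l_N]$ have as its rows the indicators of $\mathcal C^0$ and the rows of $Z$. For a count vector $y$, let $t(y)$ be its vector of block sums, and write $|y|=\sum_iy_i$ and $y!=\prod_iy_i!$. Define
$$f_\vartheta(y)=\frac{\exp(\vartheta^\top y-\sum_ie^{\vartheta_i})}{y!},\qquad P_v=\sum_{\beta\in\mathcal G}v(\beta)f_{L^\top\beta}\quad(v\in\mathbb R^{\mathcal G}).$$

**Lemma 5** *With probability tending to one over $Z$, for every count vector $x$ with $|x|\le M$ there is $v_x\in\mathbb R^{\mathcal G}$ such that $\|v_x\|_1\le C^T$ and $P_{v_x}(y)=1\{y=x\}$ for all $|y|\le T$.*

*Proof* Let $h=M^{1-\nu/m}/\log M$. For nonzero $b\in\mathbb L(\mathcal C^0)$, the vector $Zb$ has density at most $C\|b\|_\infty^{-m}$. By a union bound, $\|Zb\|\ge h$ for all such $b$ with $\|b\|_\infty\le M$, except with probability $Ch^mM^{\nu-m}\to0$. We work on this event.

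Fix block sums $t$ with total at most $M$. Let $c$ be a real vector indexed by $\{y:t(y)=t\}$, with $|c_{y^*}|=\|c\|_\infty=1$. Put
$$F(u)=\sum_yc_ye^{u^\top Z(y-y^*)}.$$
There are at most $(M+1)^N$ terms, and their frequencies have norm at most $2M$. If $g$ is centered normal with covariance $h^{-2}(\log M)^2I_m$, then
$$|\mathbb EF(\mathrm ig)-c_{y^*}|\le(M+1)^Ne^{-(\log M)^2/2}=o(1).$$
Let $S=h^{-1}(\log M)^2$. The event $\|g\|>S$ contributes $o(1)$ to the expectation. So $|F(\mathrm ig_0)|\ge1/2$ for some real $g_0$ with $\|g_0\|\le S$.

Replace $F$ by its Taylor polynomial of degree $J=\lceil SM\log M\rceil$, and apply the complex growth inequality of Section A.1 on the line through $g_0$. Using (A1) at $\mathrm ig_0$ and on the real ball of radius $B_0$, we get
$$\tfrac12\le(CS)^J\sup_{\|u\|\le B_0}|F(u)|+2(M+1)^N(CSM/J)^J.$$
The last term tends to zero, and $J\log(CS)=M^{\nu/m+o(1)}=o(T)$. Hence $|\sum_yc_ye^{u^\top Zy}|\ge e^{-T/2}$ at some point of $[-B_0,B_0]^m$. This function has Lipschitz constant at most $e^{CM}$ on the cube, so its maximum over the grid of $u$ is at least $e^{-T}$.

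Now fix $x$ and take $t=t(x)$. By the Hahn–Banach theorem there are weights $q_2(u)$ on that grid with $\|q_2\|_1\le e^T$ and
$$\sum_uq_2(u)e^{u^\top Zy}=1\{y=x\}\quad\text{whenever }t(y)=t(x).$$

Next consider the Lagrange basis polynomials for the $T+1$ values of $e^{\mu_k}$. The absolute coefficients of the $r$th polynomial sum to at most $(CT)^T/\{r!(T-r)!\}\le C^T$. Use their coefficients of degree $t_k(x)$ as weights, and take the product over $k$. This gives $q_1(\mu)$ with $\|q_1\|_1\le C^T$ and
$$\sum_\mu q_1(\mu)e^{\mu^\top t(y)}=1\{t(y)=t(x)\}\quad\text{for }|y|\le T.$$
The vector $v_x(\beta)=x!\exp(\sum_ie^{\beta^\top l_i})\,q_1(\mu)q_2(u)$ has the required properties. □

**Proof of Theorem 5**

*Step 1: the prior.* Independently of $Z$, draw $\pi$ uniformly from the simplex of distributions on $\mathcal G$. Given $\pi$, draw $\beta_1,\dots,\beta_p$ independently from $\pi$, together with independent uniform signs $\xi_j$. The point $\beta_j$ supplies row $j$ of $U$ and coordinate $j$ of each block mean. For the two merged classes, add $\delta\xi_j$ and $-\delta\xi_j$, respectively, to their common mean.

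The $\pi$-average of a uniformly bounded function differs from its uniform grid average by $O_P(|\mathcal G|^{-1/2})$. So $p^{-1}\sum_j\beta_j\beta_j^\top$ converges in probability to a nonsingular matrix whose $u$-block is $B^2I_m/(3m)$. This gives Assumption 2, and a separation of order $\sqrt p$ between different blocks. The squared separation of the two merged classes is $4\delta^2\|P_U^\perp\xi\|^2=4\delta^2\{p-O_P(1)\}$. Thus Assumptions 2 and 3 hold with prior probability tending to one.

Fix $Z$ as in Lemma 5. Given $\pi$, the $p$ rows of the count matrix are independent with law
$$P^s_\pi=\sum_\beta\pi(\beta)\,\tfrac12\big(f_{L^\top\beta+\delta s}+f_{L^\top\beta-\delta s}\big).$$
The class of $Y$ enters only through the sign vector $s\in\{-1,0,1\}^N$. We show that, for either value of $s$, the marginal law of the data is within $o(1)$ in total variation of $\int P_\pi^{\otimes p}\,d\pi$.

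*Step 2: absorbing the signal into $\pi$.* Put $r=P^s_\pi-P_\pi$. It is linear in $\pi$ and has total mass zero. First-order terms in $\delta$ cancel, so $|r(y)|\le\delta^2C^{|y|+1}/y!$.

Use the norm $\|r\|_*^2=\sum_yy!\,e^{2B|y|}r(y)^2$. It satisfies $\|r\|_1\le C\|r\|_*$ and $\|f_{L^\top\beta}\|_*\le C$. Let $v=\sum_{|x|\le M}r(x)v_x$, so that $\|v\|_1\le\delta^2C^T$. The difference $P_v-r$ vanishes for $|y|\le M$ and equals $-r$ for $M<|y|\le T$. For $|y|>T$ it is at most $\delta^2C^TC^{|y|}/y!$ in absolute value. Since $\sum_{|y|>J}C^{|y|}/y!\le(C'/J)^J$,
$$\|P_v-r\|_*^2\le\delta^4\{(C/M)^M+(C/T)^T\}\le\delta^4e^{-M}.$$

In particular $|\sum_\beta v(\beta)|=|\sum_y(P_v-r)(y)|\le C\delta^2e^{-M/2}$. Subtract the mass $\sum_\beta v(\beta)$ at one fixed grid point and call the result $E\pi$. The matrix $E$ has zero column sums, and its entries are bounded by $\varrho=\delta^2C^T=p^{-1/2+o(1)}$. Moreover,
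$$\|P_{\pi+E\pi}-P^s_\pi\|_*^2\le C\delta^4e^{-M}=o(1/p),\tag{A8}$$
because $p\delta^4=\exp\{2(\log p)^{\gamma_0}\}$ and $\gamma_1>\gamma_0$.

We have $P_\pi^s(y)\ge ce^{-2B|y|}/y!$. Whenever $\pi+E\pi$ is a distribution, (A8) therefore gives $\chi^2(P_{\pi+E\pi}\,\|\,P^s_\pi)=o(1/p)$. The corresponding $p$-fold products are then within $o(1)$ in total variation, uniformly in $\pi$.

*Step 3: the prior barely changes.* The map $I+E$ preserves the hyperplane of vectors with sum one. The simplex and its image both lie in the larger simplex on which every coordinate is at least $-\varrho$. Relative to the original simplex, the larger one has volume $(1+|\mathcal G|\varrho)^{|\mathcal G|-1}$. The image has relative volume at least $(1-|\mathcal G|\varrho)^{|\mathcal G|-1}$, since $\|E\|\le|\mathcal G|\varrho$.

As $|\mathcal G|^2\varrho\to0$, both volumes tend to one. So the laws of $\pi$ and $\pi+E\pi$ are within $o(1)$ in total variation. In particular, $\pi+E\pi$ is a distribution with probability tending to one. Together with Step 2, this proves the assertion made in Step 1.

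The two classes of $Y$ thus induce laws of the data and scores at total variation distance $o(1)$. Every classifier has average error at least $1/2-o(1)$. Removing the prior event on which Assumption 2 or 3 fails changes this by $o(1)$. □
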